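# Switching Times or Mode Durations: An Exponential Separation between Direct Optimization and Time Scaling for Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the best mode sequence of a switched system is unknown, it is common to repeat the modes cyclically and optimize the resulting $p$ arcs. One may optimize the switching times directly or, after the time-scaling transformation, the mode durations. We compare these choices for projected gradient descent with steps of order $1/p$, started from equal durations. For $C^2$ problems with linear growth, the direct method satisfies the minimum principle to within $O(p^{-1/2})$ at one of its first $p$ iterates. For the time-scaling method we obtain $O(1/\log p)$ with unlimited iterations, and we show that logarithmic behaviour really occurs. In particular, there is one five-mode system, all of whose Pontryagin extremals are globally optimal, on which the direct method reaches a cost error of $O(p^{-1/3})$, while the limiting error of the time-scaling method has exact order $(\log p)^{-2}$.

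**Key words:** *switched system, switching times, time-scaling transformation, projected gradient method, lower bound*

**Mathematics Subject Classification:** *49M37, 90C30, 90C60, 93C30*

## 1 Introduction

To control a switched system, one must decide which modes to use and when to switch between them. A standard way to avoid the discrete decision is to repeat the list of modes many times and let unwanted arcs shrink to zero length [7, 8, 12]. What remains is a *switching time optimization problem* (STO problem).

The STO problem can be posed in terms of the switching times or, through the time-scaling transformation [8], in terms of the durations. Loxton, Lin and Teo [9] asked which formulation is better. They refuted the belief that the switching time gradient is discontinuous. They nevertheless favoured time scaling, because it simplifies integration and the treatment of coincident switching times.

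This leaves open how good a control each approach produces. The formulations differ by an affine change of variables, so they have the same local minimizers. Gradient methods, however, follow different paths in the two sets of variables.

Existing guarantees for problems with an unknown mode sequence use further operations: inserting modes [1, 14], projecting onto new schedules [2], or rounding relaxed controls [11, 13]. Gradient and second-order methods for a fixed sequence [6, 12] seek stationary points of the finite-dimensional problem, which can be far from satisfying the minimum principle. We know of no earlier result that separates the accuracies attained by the two formulations.

We prove such a separation for projected gradient descent, with steps of order $1/p$ and equal initial durations, where $p$ is the number of arcs. Under the smoothness and growth assumptions of Section 2, the results are as follows.

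1. The direct method satisfies the minimum principle to within $O(p^{-1/2})$ at one of its first $p$ iterates (Theorem 3.1).
2. The time-scaling method eventually does so to within $O(1/\log p)$. Under a gradient domination condition with exponent $\mu>1$, its limiting cost error is $O((\log p)^{-1/(\mu-1)})$ (Theorem 4.1).
3. For every $\mu\in(1,2)$, this last rate is attained, for all numbers of cycles, by one fixed system (Theorem 5.1). The direct method has polynomially small error on the same system.

The third result is the main one. It shows that time scaling can require exponentially many arcs where direct optimization requires polynomially many.

The construction forces a descent method through a chain of stages, an idea familiar from lower bounds in nonconvex optimization [3, 5]. Here the chain is used to exhaust the switching times. The benefit of a well-spread initial guess in Theorem 3.1 has an analogue in overparameterized learning [4].

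## 2 The Cyclic Switching Time Optimization Problem

Consider $m\ge2$ modes $f^a:\mathbb R\times\mathbb R^d\to\mathbb R^d$. A *relaxed control* is a measurable function $u:[0,T]\to[0,1]^m$ with $\sum_a u_a=1$. Its trajectory and cost are given by

$$\dot x=\sum_{a=1}^m u_a(t)f^a(t,x),\qquad x(0)=x^0,\qquad J(u)=\Phi(x(T)).$$

Let $J^*$ be the infimum of $J$ over all relaxed controls.

**Assumption 2.1.** The functions $f^1,\dots,f^m$ and $\Phi$ are of class $C^2$.

**Assumption 2.2.** The ratios $\|f^a(t,x)\|/(1+|t|+\|x\|)$ are bounded.

The costate and the mode Hamiltonians of $u$ are defined by

$$\dot\lambda=-\sum_a u_a\Big[\frac{\partial f^a}{\partial x}\Big]^\top\lambda,\qquad \lambda(T)=\nabla\Phi(x(T)),\qquad H_a^u(t)=\lambda(t)^\top f^a(t,x(t)).$$

Write $\langle H,v\rangle=\int_0^T\sum_aH_av_a\,dt$. We measure the failure of the minimum principle by the classical optimality function (compare [10])

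$$G(u)=\int_0^T\Big\{\sum_a u_aH_a^u-\min_aH_a^u\Big\}dt=\max_v\,\langle H^u,u-v\rangle .$$

Thus $G(u)\ge0$, with equality exactly when $u$ is a Pontryagin extremal. Some results use the following *gradient domination* condition, in which $\mu\ge1$ and $L_0>0$:

$$(J(u)-J^*)^\mu\le L_0\,G(u)\quad\text{for all relaxed controls }u. \tag{D$_\mu$}$$

It implies that every extremal is globally optimal. It holds with $\mu=1$ when $J$ is convex in $u$.

Now repeat the sequence $1,\dots,m$ for $N$ *cycles*. This gives $p=mN$ arcs, and arc $i$ uses the mode $\iota(i)\equiv i\pmod m$. The switching times $\tau$ and durations $\theta_i=\tau_i-\tau_{i-1}$ range over

$$\mathcal T=\{\tau\in\mathbb R^{p-1}:0=\tau_0\le\tau_1\le\dots\le\tau_p=T\},\qquad \mathcal S=\Big\{\theta\in[0,\infty)^p:\sum_i\theta_i=T\Big\}.$$

Let $u^\tau$ be the corresponding control. We write $J(\tau)=\tilde J(\theta)=J(u^\tau)$, and use $G(\tau)$, $G(\theta)$ and $H^\tau$ in the same way.

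Throughout, $C$ denotes a positive constant that may change from line to line. It never depends on $N$ or on the iteration number.

**Lemma 2.3.** *The functions $H^u_a$ are Lipschitz in time, uniformly in $u$. The cost is differentiable on all of $\mathcal T$, with*

$$[\nabla J(\tau)]_i=H^\tau_{\iota(i)}(\tau_i)-H^\tau_{\iota(i+1)}(\tau_i).$$

*If $\tau,\pi\in\mathcal T$ have duration vectors $\theta,\vartheta$, then*

$$|\langle H^\tau,u^\pi-u^\tau\rangle-\nabla J(\tau)\cdot(\pi-\tau)|\le C\|\pi-\tau\|^2, \tag{2.1}$$

$$|J(\pi)-J(\tau)-\nabla J(\tau)\cdot(\pi-\tau)|\le Cp\|\pi-\tau\|^2, \tag{2.2}$$

$$|\tilde J(\vartheta)-\tilde J(\theta)-\nabla\tilde J(\theta)\cdot(\vartheta-\theta)|\le Cp\|\vartheta-\theta\|^2. \tag{2.3}$$

The gradient formula is known [6, 9]. Appendix A proves the lemma with the stated dependence on $p$.

Let $\Pi$ denote Euclidean projection. The two methods to be compared are

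$$\tau^{j+1}=\Pi_{\mathcal T}\big(\tau^j-h\nabla J(\tau^j)\big),\qquad \tau_i^0=iT/p, \tag{2.4}$$

$$\theta^{j+1}=\Pi_{\mathcal S}\big(\theta^j-h\nabla\tilde J(\theta^j)\big),\qquad \theta_i^0=T/p. \tag{2.5}$$

They start from the same control. The vector $\nabla\tilde J$ is determined only up to a multiple of $(1,\dots,1)$, which does not affect (2.5).

Inequalities (2.2) and (2.3) suggest the same step size for both methods. In Sections 2–4 we take $h=h_0/p$, where $h_0>0$ is fixed and $Ch_0\le1/2$ for the constant in those inequalities. Later constants in these sections may depend on $h_0$.

**Lemma 2.4.** *For either method, denote the objective by $\varphi$ and the iterates by $\zeta^j$. Put $\Delta^j=\zeta^{j+1}-\zeta^j$, $P_j=-\nabla\varphi(\zeta^j)\cdot\Delta^j$ and $e_j=\varphi(\zeta^j)-J^*$. Then*

$$h^{-1}\|\Delta^j\|^2\le P_j\le2(e_j-e_{j+1}),\qquad \sum_jP_j\le C, \tag{2.6}$$

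*and every feasible $\zeta$ satisfies*

$$\nabla\varphi(\zeta^j)\cdot(\zeta^j-\zeta)\le P_j+h^{-1}\Delta^j\cdot(\zeta-\zeta^{j+1}). \tag{2.7}$$

*Proof.* Inequality (2.7) is the variational inequality for the projection. Taking $\zeta=\zeta^j$ gives the lower bound on $P_j$. By (2.2) or (2.3),

$$e_j-e_{j+1}\ge P_j-Cp\|\Delta^j\|^2\ge P_j/2.$$

Summation completes the proof, since $J$ is bounded. □

We also need comparison points for (2.7). These appear only in the analysis.

**Lemma 2.5.** *Let $\tau^\circ\in\mathcal T$ have durations $\theta^\circ$, and let $v$ be a relaxed control. There is $\pi\in\mathcal T$, with durations $\vartheta$, such that*

$$\|\pi-\tau^\circ\|+\|\vartheta-\theta^\circ\|\le C\|\theta^\circ\|$$

*and, for every $\tau\in\mathcal T$,*

$$\langle H^\tau,u^\tau-v\rangle\le\nabla J(\tau)\cdot(\tau-\pi)+C\|\tau-\pi\|^2+C\|\theta^\circ\|^2. \tag{2.8}$$

*Proof.* Keep the cycle endpoints of $\tau^\circ$. Within each cycle, give mode $a$ a duration equal to the integral of $v_a$ over that cycle. If $\ell_k$ are the cycle lengths, then

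$$\sum_k\ell_k^2\le m\|\theta^\circ\|^2,\qquad \|\pi-\tau^\circ\|^2\le m\sum_k\ell_k^2,\qquad \|\vartheta\|^2\le\sum_k\ell_k^2.$$

The function $u^\pi-v$ has integral zero on each cycle, and $H^\tau$ is Lipschitz. Hence $|\langle H^\tau,u^\pi-v\rangle|\le C\sum_k\ell_k^2$. Now apply (2.1). □

## 3 Direct Optimization: Polynomial Accuracy

Poor local minimizers exist for every $N$. For example, take $f^1=0$, $f^2=\phi(t)$ and $\Phi(x)=x$, where $\phi$ is positive near $T$ and negative somewhere in $(0,T)$. Then $\tau=(T,\dots,T)$ is a local minimizer, and $G(\tau)=\int_0^T\max\{-\phi,0\}\,dt$ is a positive constant. The next theorem therefore depends on the initial guess in (2.4).

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the direct method (2.4) with $h=h_0/p$ satisfies*

$$\frac1L\sum_{j=0}^{L-1}G(\tau^j)\le\frac C{\sqrt L},\qquad 1\le L\le p. \tag{3.1}$$

*Moreover, for $j\ge1$,*

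$$J(\tau^j)-J^*\le\begin{cases}C\min\{j,p\}^{-1/(2\mu)},&\text{if (D}_\mu\text{) holds},\\ C\min\{j,p\}^{-1},&\text{if }J\text{ is convex in }u.\end{cases}$$

*Proof.* **Step 1: A telescoping inequality**

Let $v^j$ be relaxed controls, and let $\pi^j$ be given by Lemma 2.5 with $\tau^\circ=\tau^0$. Then $\|\pi^j-\tau^0\|^2\le C/p$. Fix $\bar\tau$ with $\|\bar\tau-\tau^0\|^2\le C/p$, and put $D_j=\|\tau^j-\bar\tau\|$. We have

$$\Delta^j\cdot(\pi^j-\tau^{j+1})\le\|\Delta^j\|\,\|\pi^j-\bar\tau\|-\tfrac12(D_{j+1}^2-D_j^2).$$

Combining this with (2.7) and (2.8) gives, for a constant $C_1$,

$$\langle H^{\tau^j},u^{\tau^j}-v^j\rangle+\frac{D_{j+1}^2-(1+C_1h)D_j^2}{2h}\le P_j+\frac{\|\Delta^j\|\,\|\pi^j-\bar\tau\|}{h}+\frac Cp. \tag{3.2}$$

Multiply by $(1+C_1h)^{-j-1}$ and sum over $j<L\le p$. These weights lie in $[e^{-C_1h_0},1]$. The terms containing $D_j$ telescope, and their sum is at least $-D_0^2/(2h)\ge-C$.

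**Step 2: The general case**

Choose $v^j$ to attain the maximum defining $G(\tau^j)$, and take $\bar\tau=\tau^0$. By (2.6), $\sum_{j<L}\|\Delta^j\|\le C\sqrt{Lh}$. Therefore

$$\sum_{j<L}G(\tau^j)\le C+\frac{C\sqrt{Lh}}{h\sqrt p}\le C\sqrt L.$$

This proves (3.1). The bound under (D$_\mu$) follows because $e_j$ is nonincreasing.

**Step 3: The convex case**

Choose a single $v$ with $J(v)\le J^*+1/p$, and take $v^j=v$ and $\bar\tau=\pi^j$. By convexity and (A.1), the first term in (3.2) is at least $e_j-1/p$. Step 1 now gives $\sum_{j<L}e_j\le C$, so $e_L\le C/L$. □

## 4 The Time-Scaling Approach: Logarithmic Accuracy

The preceding proof compares every iterate with controls on the initial grid. It relies on (2.1), whose constant is independent of $p$ when distance is measured in switching times. For time scaling, we compare with controls on the current grid and bound the rate at which that grid can deteriorate.

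**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the time-scaling method (2.5) with $h=h_0/p$ satisfies*

$$\inf_jG(\theta^j)\le\frac C{\log p}.$$

*If (D$_\mu$) holds, then*

$$\lim_{j\to\infty}\tilde J(\theta^j)-J^*\le\begin{cases}C(\log p)^{-1/(\mu-1)},&\mu>1,\\ Cp^{-1/C},&\mu=1.\end{cases}$$

*Proof.* Put $G_j=G(\theta^j)$ and $R_j=\|\theta^j\|/T$. Then $p^{-1/2}=R_0\le R_j\le1$.

Apply Lemma 2.5 with $\tau=\tau^\circ$ equal to the current switching times and with $v$ attaining $G_j$. The directional derivative in (2.8) equals $\nabla\tilde J(\theta^j)\cdot(\theta^j-\vartheta)$. Since $\Delta^j\cdot(\vartheta-\theta^{j+1})\le\Delta^j\cdot(\vartheta-\theta^j)$, inequality (2.7) gives

$$G_j\le P_j+C_2h^{-1}R_j\|\Delta^j\|+C_2R_j^2. \tag{4.1}$$

If $G_j\le2C_2p^{-1/2}$ for some $j$, all the conclusions follow. Assume otherwise. Since $P_j\to0$ and $\Delta^j\to0$, inequality (4.1) shows that there is a first index $L$ with $R_L>p^{-1/4}$.

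For $j<L$, the last term of (4.1) is at most $G_j/2$. Also $\|\Delta^j\|\le\sqrt{hP_j}\le CR_j$. Multiplying (4.1) by $\|\Delta^j\|/R_j$ and using (2.6), we obtain

$$G_j\log\frac{R_{j+1}}{R_j}\le\frac{G_j\|\Delta^j\|}{TR_j}\le C(e_j-e_{j+1}).$$

Consequently,

$$\frac14\log p\le C\sum_{j<L}\frac{e_j-e_{j+1}}{G_j}.$$

This proves the first assertion. Under (D$_\mu$), either $e_L=0$ or the sum is at most $L_0\int_{e_L}^{e_0}t^{-\mu}dt$. Evaluating the integral proves the others. □

## 5 A System that Separates the Two Approaches

**Theorem 5.1.** *Let $\mu\in(1,2)$. There is an autonomous system in $\mathbb R^7$, with five bounded $C^\infty$ modes and a $C^2$ terminal cost, that has the following properties.*

*(i) Condition (D$_\mu$) holds, and $J^*=0$ is attained by a control without switches.*

*(ii) There is $h_*>0$ such that, for every $N$ and every sequence of step sizes $h_j\in(0,h_*/p]$, all iterates of (2.5) satisfy*

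$$\tilde J(\theta^j)\ge C^{-1}(\log p)^{-1/(\mu-1)},\qquad G(\theta^j)\ge C^{-1}(\log p)^{-\mu/(\mu-1)}.$$

*The system and the constant $C$ are independent of $N$ and of the step sizes.*

Taking $\mu=3/2$ and applying Theorems 3.1 and 4.1 gives the separation.

**Corollary 5.2.** *There is a five-mode system such that, for every sufficiently small fixed $h_0>0$ and with $h=h_0/p$,*

$$J(\tau^j)-J^*\le Cp^{-1/3}\quad(j\ge p),\qquad \frac{C^{-1}}{(\log p)^2}\le\lim_{j\to\infty}\tilde J(\theta^j)-J^*\le\frac C{(\log p)^2}.$$

*To reach cost error $\epsilon$, the direct method needs only $O(\epsilon^{-3})$ arcs and iterations. The time-scaling method needs $\exp(\Theta(\epsilon^{-1/2}))$ arcs, however many iterations are allowed.*

The rest of this section proves Theorem 5.1.

### 5.1 Construction of the System

Let $K$ be a sufficiently large absolute constant, and set

$$q=\frac\mu{\mu-1},\quad \gamma=\min\Big\{1,\frac{q-2}3\Big\},\quad \kappa=K^{-7},\quad \delta=K^{-12},\quad Y=K^{-22},\quad \eta=K^{-26}.$$

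Note that $2(1+\gamma)<q$. We use three smooth functions.

- The cutoff $\chi$ equals $1$ on $(-\infty,\eta]$ and $0$ on $[(1+\delta)\eta,\infty)$. For $0<t<1$, let
$$\chi(\eta+\delta\eta t)=\Big[1+\exp\Big(\frac1{1-t}-\frac1t\Big)\Big]^{-1}.$$
With an absolute constant $C$, it satisfies
$$\chi(1-\chi)\le-\delta\eta\,\chi'\le C. \tag{5.1}$$
- The penalty $\psi$ equals $\exp(-1/(1-y/Y))$ for $y<Y$ and $0$ for $y\ge Y$. For $y\ge0$ we have $-\psi'\ge\psi$. Also, $\psi(y)<\kappa$ implies $y>Y/2$.
- The bump $w\ge0$ is supported in $[1/4,3/4]$ and has $w'\ge1$ on $[1/3,1/2]$.

The state is $(x_1,x_2,x_3,y_1,y_2,y_3,z)$. It starts at zero, and $T=1$. The modes are

$$\text{mode }a\in\{1,2,3\}:\ \ \dot x_a=1,\ \ \dot y_a=\chi(x_{a-1});\qquad \text{mode }4:\ \dot z=1;\qquad \text{mode }5:\ \dot z=-1.$$

Unlisted derivatives are zero, and the indices of the first three modes are read modulo $3$. From now on, a state variable without a time argument denotes its terminal value.

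For $z<1/5$, define the *clock*

$$\xi(z)=(1-5z)^{-1/\gamma},\qquad \xi'(z)=\frac5\gamma\,\xi^{1+\gamma}.$$

A control is in *stage* $r\ge1$ if $r\le\xi<r+1$. In stages $2i-1$ and $2i$, we name the first three modes $(b,a,c)\equiv(i,i+1,i+2)$ and put

$$\rho_{2i-1}=x_a+x_c,\qquad \rho_{2i}=\psi(y_a).$$

We call the odd stages *clearing stages* and the even stages *growth stages*. The terminal cost is

$$\Phi=\frac\kappa{q-1}\,\xi^{1-q}+\sum_{r\ge1}r^{-q}w(\xi-r)\rho_r\quad(z<1/5),\qquad \Phi=0\quad(z\ge1/5). \tag{5.2}$$

As $z\uparrow1/5$, this function and its derivatives of order at most two are $O(\xi^{2(1+\gamma)-q})$, locally uniformly in the other variables. They tend to zero, so $\Phi$ is $C^2$. The cost is nonnegative, and using only mode 4 gives cost zero.

The idea is as follows. In a growth stage, the clock is held back until mode $a$ has been used for long enough while $x_b(t)$ is at most about $\eta$. Time scaling achieves this by lengthening the arcs of mode $a$ that already lie in that window. In the next growth stage, these longer arcs define the window, so it contains fewer cycles. Eventually it contains none.

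### 5.2 Gradient Domination

We prove part (i). For a control in stage $r$, put

$$F=\frac{\partial\Phi}{\partial z}=\xi'(z)\big\{r^{-q}w'(\xi-r)\rho_r-\kappa\xi^{-q}\big\}. \tag{5.3}$$

Let $\alpha=r^{-q}w(\xi-r)$ in a clearing stage, and $\alpha=-r^{-q}w(\xi-r)\psi'(y_a)$ in a growth stage. In both cases $\alpha\ge0$, $H_4=F$, $H_5=-F$ and $0\le z<1/5$.

In a clearing stage, $H_a=H_c=\alpha$ and $H_b=0$. Hence

$$G=\alpha\rho_r+Fz+|F|\ge\alpha\rho_r+|F|/2. \tag{5.4}$$

In a growth stage,

$$H_a(t)=-\alpha\chi(x_b(t)),\qquad H_b(t)=\alpha\int_t^1|\chi'(x_b(s))|u_a(s)\,ds\ge0,\qquad H_c=0.$$

We claim that $G\ge\alpha\eta$. We may assume $\alpha>0$, so that $y_a<Y$. If $x_b\ge\eta$, then

$$G\ge\int_0^1u_b(H_b-H_a)\,dt\ge\alpha\eta.$$

If $x_b<\eta$, then $H_a=-\alpha$ and $H_b=0$ throughout, so

$$G=-\alpha y_a+Fz+\max\{\alpha,|F|\}\ge(4/5-Y)\alpha\ge\alpha\eta.$$

This proves the claim. Comparison with modes 4 and 5 also gives $G\ge|F|/2-\alpha Y$. Thus, in a growth stage,

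$$\alpha+|F|\le CG. \tag{5.5}$$

Now consider either kind of stage. If $w'(\xi-r)\rho_r\le2^{-q-1}\kappa$, then (5.3) gives $|F|\ge C^{-1}r^{-q}$. Otherwise $w'(\xi-r)$ and $\rho_r$ are both bounded below by positive constants. So is $w(\xi-r)$, because $w\ge0$ implies $(w')^2\le2w\sup|w''|$. Using $-\psi'\ge\psi$ in a growth stage, we get $\alpha\ge C^{-1}r^{-q}$.

In all cases, (5.4) and (5.5) give $G\ge C^{-1}r^{-q}$. Since $J\le Cr^{1-q}$ and $(q-1)\mu=q$, this is (D$_\mu$).

For $-1\le z<0$, the cost is bounded and $G\ge|\partial\Phi/\partial z|\ge C^{-1}$. For $z\ge1/5$, the cost is zero. Part (i) follows.

### 5.3 The Time-Scaling Iterates

Write $h$ for the current step size, and use a superscript $+$ for values after one step. Projection onto the simplex has the form

$$\theta_i^+=\big(\theta_i-h\,\partial_i\tilde J+\nu\big)_+,$$

where the scalar $\nu$ makes the durations sum to one. The partial derivatives are bounded uniformly in $N$, and $|\nu|\le h\|\nabla\tilde J\|_\infty$. Thus each duration changes by at most $Ch_*/N$ per step. We choose $h_*$ after all the other parameters.

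Let $W=x_1+x_2+x_3$. Initially $W=3/5$, and we shall check that $W\le3/5$ persists in every stage.

**The clock.** All arcs of mode 4 have the same duration, as do all arcs of mode 5. These durations are $(1-W\pm z)/(2N)$. If $W\le3/5$ and $0\le z<1/5$, they are at least $1/(10N)$. For small $h_*$ they are therefore not truncated, and

$$z^+=z-2NhF,\qquad W^+=W-2N\nu. \tag{5.6}$$

In stage $r$, equation (5.3) gives

$$|z^+-z|\le Ch_*r^{1+\gamma-q}\le Ch_*r^{-1-\gamma}.$$

Also $\xi'\le Cr^{1+\gamma}$ wherever $\xi\le r+2$. For small $h_*$, it follows that $z^+<1/5$ and that the clock moves by less than $1/12$.

When $r\le\xi\le r+1/4$, we have $F<0$ and the clock advances. The stages are therefore visited in order, without skipping or returning. To complete stage $r$, the clock must advance from a point with $\xi-r\in[1/3,1/2]$. By (5.3),

$$\text{if stage }r\text{ is completed, then }\rho_r<\kappa\text{ at one of its iterates.} \tag{5.7}$$

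Let $a_k,b_k,c_k$ denote the durations of modes $a,b,c$ in cycle $k$, and put $\sigma=h\alpha$.

**Clearing stages.** The updates are

$$a_k^+=(a_k-\sigma+\nu)_+,\qquad b_k^+=(b_k+\nu)_+,\qquad c_k^+=(c_k-\sigma+\nu)_+.$$

The total duration would be at most one for $\nu=0$ and at least one for $\nu=\sigma$. Hence $0\le\nu\le\sigma$, and none of $a_k$, $c_k$, $W$ increases.

By (5.6), each step lowers $x_a+x_c$ by $3N\nu$. Over the whole stage, all the $b_k$ therefore increase by the same amount, which is at most $1/(5N)$. If the stage is completed, it ends with $x_a+x_c<\kappa$.

**Growth stages.** Write $l\prec k$ if the $l$th arc of mode $b$ precedes the $k$th arc of mode $a$. This means $l\le k$ when $b\ne3$, and $l<k$ when $b=3$. Define

$$X_k=\sum_{l\prec k}b_l,\qquad \chi_k=\chi(X_k),\qquad g_l=\sum_{k:\,l\prec k}a_k|\chi'(X_k)|,\qquad g=\sum_ka_k|\chi'(X_k)|.$$

Then $y_a=\sum_ka_k\chi_k$, and the updates are

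$$a_k^+=(a_k+\sigma\chi_k+\nu)_+,\qquad b_k^+=(b_k-\sigma g_k+\nu)_+,\qquad c_k^+=(c_k+\nu)_+. \tag{5.8}$$

Note that $\sigma=0$ whenever $y_a\ge Y$. Since $\alpha$ and $g$ are bounded independently of $N$, we can choose $h_*$ so that

$$\max\{\sigma,\sigma g,|\nu|\}\le\varepsilon:=\frac{K^{-7}}{4N},\qquad N\sigma\sup|\chi''|\le\frac1{36}. \tag{5.9}$$

We say that a growth stage *starts at scale* $\beta\ge1/(4N)$ if its first iterate satisfies

$$\begin{gathered}x_b\le\tfrac12,\qquad x_a+x_c\le\kappa,\qquad b_k\ge\beta\quad\text{for }k\le\lceil4\eta/\beta\rceil,\\ b_k\le2\beta,\qquad c_k\le K^{-3}\beta,\qquad a_k\le K^{-6}\beta\quad\text{for all }k.\end{gathered} \tag{5.10}$$

During stage 1, the durations of each mode remain equal across cycles. If that stage is completed, then $x_2+x_3<\kappa$ and $x_1=(1-x_2-x_3)/3$. Thus the first growth stage starts at scale $1/(4N)$.

**Lemma 5.3.** *Suppose that a growth stage starts at scale $\beta\le2\eta$. Then $W\le3/5$ throughout this stage and the following clearing stage. If both are completed, the next growth stage starts at a scale $\beta'\ge3K^3\beta$.*

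*Proof.* **Step 1: Estimates within the stage**

Put $n=\lceil4\eta/\beta\rceil$ and $n_0=\max\{1,\lfloor\eta/(3\beta)\rfloor\}$. Then

$$4\eta\le n\beta\le6\eta,\qquad n\le24\eta N,\qquad n\ge n_0\ge\frac\eta{6\beta}\ge\frac n{36}. \tag{5.11}$$

Summing over the steps performed so far in the growth stage, define

$$S=\sum\sigma\chi_1,\qquad E=\sum\sigma g,\qquad V=\sum|\nu|.$$

Appendix B shows that, with an absolute constant $C$,

$$S\le CK^4\beta,\qquad E\le CK^{-1}\beta,\qquad V\le CK^{-22}\beta,\qquad NV\le CY. \tag{5.12}$$

It also shows that $W\le3/5$ and that, throughout the stage,

$$\chi_k=\chi_1\quad(k\le n_0),\qquad \chi_k=0\quad(k>n). \tag{5.13}$$

The bound on $E$ is the central estimate. It says that the method barely shortens the arcs of mode $b$, although shortening them would bring more cycles into the window.

From (5.8) and (5.10),

$$\sum\sigma\chi_k-V\le a_k\le\sum\sigma\chi_k+V+K^{-6}\beta. \tag{5.14}$$

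Since $\chi_k\le\chi_1$, it follows that $a_k\le S+\beta$ for all $k$, and $a_k\ge S-\beta$ for $k\le n_0$.

**Step 2: The next scale**

If the stage is completed, then (5.7) gives an iterate at which $Y/2<y_a\le n(S+\beta)$. The final value of $S$ is therefore at least $(K^4/12-1)\beta$. Using this final value, set

$$\beta'=S-\beta\ge K^4\beta/24\ge3K^3\beta.$$

The following clearing stage adds at most $1/(5N)\le\beta$ to each $a_k$. It does not increase $b_k$, $c_k$ or $W$. At its end, we have

$$a_k\ge\beta'\ \ (k\le n_0),\qquad a_k\le2\beta',\qquad b_k\le3\beta\le K^{-3}\beta',\qquad c_k\le2K^{-3}\beta\le K^{-6}\beta'.$$

Moreover, $\lceil4\eta/\beta'\rceil\le n_0$ by (5.11), $x_b+x_c<\kappa$, and

$$x_a\le\kappa+nS+NV+\tfrac15\le\tfrac12.$$

The roles $(b,a,c)$ now pass to $(a,c,b)$, so these inequalities are (5.10) at scale $\beta'$. □

**Lemma 5.4.** *Suppose that a growth stage starts at scale $\beta>2\eta$. Then $W\le3/5$ from that point on, and either this growth stage or the next one is never completed.*

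*Proof.* **Step 1: Case $b\ne3$**

Here $X_k\ge b_1>2\eta$ for all $k$. Hence $\chi_k=0$, $g=0$ and $\nu=0$. The durations of the first three modes never change, and $\rho_r=\psi(0)>\kappa$. By (5.7), the stage is never completed. This argument uses only $b_1>2\eta$ and $W\le3/5$.

**Step 2: Case $b=3$**

The first growth stage had $b=1$ and was completed. Step 1 therefore implies $1/(4N)\le2\eta$.

As long as $b_1\ge3\eta/2$, we have $\chi_1=1$, $\chi_k=0$ for $k\ge2$, and $g=0$. Thus $y_a=a_1$, and (5.6) and (5.8) give $-\sigma/(2N)\le\nu\le0$. Each step increases $a_1$ by at least $\sigma/2$, and $\sigma=0$ once $a_1\ge Y$. Consequently,

$$\sum\sigma\le2Y+\varepsilon\le3Y,\qquad \sum|\nu|\le\frac{3Y}{2N}\le12Y\eta<\frac\eta2.$$

By induction, $b_1\ge3\eta/2$ and $W\le1/2+\kappa+3Y\le3/5$ throughout the stage.

If the stage is completed, then $a_1>Y/2>2\eta$, where $a=1$. The following clearing stage does not shorten this arc. The next growth stage, if reached, has $b=1$ and $b_1>2\eta$, so Step 1 applies. □

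We can now prove part (ii) of Theorem 5.1. By Lemma 5.3, the scale starts at $1/(4N)$ and grows geometrically until it exceeds $2\eta$, unless the iteration remains in an earlier stage forever. By Lemma 5.4, at most two further stages are then entered. Hence $\xi\le C\log p$ at every iterate, and (5.2) gives

$$\tilde J(\theta^j)\ge\frac\kappa{q-1}\,\xi^{1-q}\ge C^{-1}(\log p)^{-1/(\mu-1)}.$$

The bound on $G$ follows from (D$_\mu$). This completes the proof of Theorem 5.1. □

## 6 Conclusion

The direct and time-scaled STO problems are equivalent, but projected gradient descent can behave very differently on them. With steps of order $1/p$ and equal initial durations, the direct method reaches an approximate Pontryagin extremal using polynomially many arcs. Time scaling can need exponentially many, even on a fixed system without suboptimal extremals. Under gradient domination with exponent $\mu\in(1,2)$, its worst-case limiting cost error has exact order $(\log p)^{-1/(\mu-1)}$.

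The lower bound concerns short gradient steps on a specially constructed system. It does not cover quasi-Newton updates or line searches that take long steps. We also do not claim that the exponents in Theorem 3.1 are optimal.

The integration advantage noted in [9] is compatible with these results. One can integrate the time-scaled system, recover $[\nabla J]_i=\partial_i\tilde J-\partial_{i+1}\tilde J$, and take the step (2.4) in the switching times. Theorem 3.1 applies to this implementation.

## A Proof that the Cost Expansions Are Uniform in $p$

By Assumptions 2.1 and 2.2 and Gronwall's inequality, all states and costates are uniformly bounded and uniformly Lipschitz in time. The same is then true of $H^u_a$.

Let $\phi=x^v-x^u$ be the difference between two relaxed trajectories. Gronwall's inequality gives $\|\phi\|_\infty\le C\|v-u\|_{L^1}$. If $\lambda$ is the costate of $u$, Taylor's formula gives

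$$\frac d{dt}\,\lambda^\top\phi=\sum_a(v_a-u_a)H_a^u+O\big(\|v-u\|\,\|\phi\|+\|u\|\,\|\phi\|^2\big).$$

Integrating, and expanding $\Phi$ at $x^u(T)$, yields

$$|J(v)-J(u)-\langle H^u,v-u\rangle|\le C\|v-u\|_{L^1}^2. \tag{A.1}$$

Let $\mathbf e_a$ be the unit vectors of $\mathbb R^m$. Even when switching times coincide,

$$u^\tau=\mathbf e_{\iota(p)}+\sum_{i=1}^{p-1}\mathbf 1_{[0,\tau_i)}\big(\mathbf e_{\iota(i)}-\mathbf e_{\iota(i+1)}\big)$$

almost everywhere. Therefore $\|u^\pi-u^\tau\|_{L^1}\le2\sqrt p\,\|\pi-\tau\|$, and

$$\langle H^\tau,u^\pi-u^\tau\rangle=\sum_{i=1}^{p-1}\int_{\tau_i}^{\pi_i}\big(H^\tau_{\iota(i)}-H^\tau_{\iota(i+1)}\big)dt.$$

The Lipschitz bound on $H^\tau$ gives (2.1), with the stated formula for $\nabla J$. Together with (A.1), this proves (2.2) and differentiability on $\mathcal T$.

For (2.3), consider the time-scaled system

$$\frac d{ds}(t,x)=\theta_i\,\big(1,f^{\iota(i)}(t,x)\big),\qquad s\in(i-1,i).$$

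It is autonomous and linear in the control $\theta_i\mathbf e_{\iota(i)}$, whose $L^1$ norm is $T$. The proof of (A.1) applies to it, with constants that depend on this norm and not on the length of the $s$-interval. The $L^1$ distance between the controls for $\theta$ and $\vartheta$ is at most $\sqrt p\,\|\vartheta-\theta\|$. This proves (2.3). □

## B Proof that a Growth Stage Barely Shortens Mode $b$

We prove (5.12), (5.13) and $W\le3/5$ under the hypotheses of Lemma 5.3. In this appendix, $C$ is absolute and, in particular, independent of $K$.

We use induction on the number of steps. Suppose that the assertions hold at all earlier iterates of the stage. By (5.9), one step increases each of $E$ and $V$ by at most $\varepsilon\le K^{-7}\beta$. For large $K$, it follows that

$$E+V\le\beta/2 \tag{B.1}$$

up to and including the current iterate. Also, (5.6) is valid for every step performed so far. We derive the assertions from these two facts, so the constants do not grow during the induction.

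**Step 1: Preliminaries**

By (5.8), (5.10) and (B.1), we have $b_k\le3\beta$ for all $k$, and $b_k\ge\beta/2$ for $k\le n$. In particular, the first $n$ durations of mode $b$ are never truncated.

For $k>n$, we have $X_k\ge n\beta/2\ge2\eta$. Hence $\chi_k=\chi'(X_k)=0$ and $g_k=0$.

If $\beta\le\eta/3$, then $X_k\le\eta$ for $k\le n_0$. Otherwise $n_0=1$. This proves (5.13). Furthermore, $\chi'(X_k)\ne0$ implies $X_k>\eta$, so at least $n_0$ arcs of mode $b$ precede that arc. Thus

$$g_l=g\quad(l\le n_0). \tag{B.2}$$

If $\nu\ge0$, then (5.8) gives $W^+-W\ge-n\sigma g$. If $\nu\le0$, it gives $W^+-W\le n\sigma\chi_1$. By (5.6) and (5.11),

$$2NV\le n(S+E),\qquad V\le12\eta(S+E). \tag{B.3}$$

We shall also use (5.14), which follows directly from the updates.

**Step 2: Growth in the transition region of $\chi$**

Define the running sums $Q_k=\sum\sigma\chi_k(1-\chi_k)$ and their mean $Q=n^{-1}\sum_{k\le n}Q_k$. By (5.1) and (5.14), each step satisfies

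$$\delta\eta\,\sigma g\ge\sum_{k\le n}a_k(Q_k^+-Q_k)\ge\sum_{k\le n}(Q_k-V)(Q_k^+-Q_k).$$

The increments of $Q_k$ lie in $[0,\varepsilon]$, and $V$ is nondecreasing. Summing over the steps gives

$$\delta\eta E\ge\sum_{k\le n}\Big\{\tfrac12Q_k^2-(V+\varepsilon)Q_k\Big\}\ge n\Big\{\tfrac12Q^2-(V+\varepsilon)Q\Big\}.$$

Since $\eta E/n\le\beta^2/8$, we conclude that

$$Q\le2(V+\varepsilon)+\tfrac12\sqrt\delta\,\beta\le2V+K^{-6}\beta. \tag{B.4}$$

**Step 3: Bounds on $S$, $V$ and $W$**

Call a step *regular* if $\chi_1\ge1/2$, and *exceptional* otherwise. Exceptional steps can occur only when $\beta>\eta/3$, in which case $n\le12$. By (B.1) and (B.4), their total contribution to $S$ is at most $2Q_1\le24Q\le C\beta$.

Immediately before a regular step with $\sigma>0$, (5.13) and (5.14) give

$$Y>y_a\ge n_0(S-V)/2.$$

At that moment, therefore, $S\le12K^4\beta+V$. Considering the last such step, if there is one, and adding the exceptional contribution gives $S\le CK^4\beta$.

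Inequalities (B.3), (B.4) and (5.14) now yield

$$V\le CK^{-22}\beta,\qquad NV\le CY,\qquad Q\le CK^{-6}\beta,\qquad \sum_{k\le n}a_k\le CY. \tag{B.5}$$

In particular, $W\le1/2+\kappa+2NV\le3/5$.

**Step 4: An energy estimate**

Let $U=\sum_{k\le n}a_k(1-\chi_k)\ge0$. At the start of the stage, $U\le nK^{-6}\beta$. For a single step, put

$$Z_k=\sum_{l\prec k}g_l\in[0,ng],\qquad \hat\chi_k=\chi(X_k-\sigma Z_k)\in[\chi_k,1].$$

For $k\le n$, we have $|X_k^+-(X_k-\sigma Z_k)|\le n|\nu|$. With all sums over $k\le n$,

$$U^+-U=\sum(a_k^+-a_k)(1-\hat\chi_k)-\sum a_k(\hat\chi_k-\chi_k)+\sum a_k^+(\hat\chi_k-\chi_k^+).$$

The first sum is at most $n(Q^+-Q)+n|\nu|$. By (5.1) and (B.5), the third is at most

$$\frac{CY}{\delta\eta}\,n|\nu|=CK^{16}n|\nu|.$$

For the second, observe that $\sum_ka_k|\chi'(X_k)|Z_k=\sum_lg_l^2\ge n_0g^2$ by (B.2). Since $\sum_ka_k\le1$, Taylor's formula, (5.9) and (5.11) give

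$$\sum a_k(\hat\chi_k-\chi_k)\ge\sigma n_0g^2-\tfrac12\sup|\chi''|\,\sigma^2n^2g^2\ge\frac{n\sigma g^2}{72}.$$

Sum over the steps, use $U\ge0$, and divide by $n$. By (B.5),

$$\sum\sigma g^2\le C\big(K^{-6}\beta+Q+K^{16}V\big)\le CK^{-6}\beta. \tag{B.6}$$

**Step 5: The bound on $E$**

Over the regular steps, $\sum\sigma\le2S\le CK^4\beta$. By (B.6) and the Cauchy–Schwarz inequality, these steps contribute at most $CK^{-1}\beta$ to $E$.

At an exceptional step with $g>0$, we must have $X_1=b_1\in(\eta,(1+\delta)\eta)$. By (B.2), every step satisfies $b_1^+=b_1-\sigma g+\nu$. Summing this identity from the first such exceptional step to the last shows that exceptional steps contribute at most $\delta\eta+V+\varepsilon$ to $E$. They occur only when $\eta<3\beta$, so this is at most $CK^{-7}\beta$.

Thus $E\le CK^{-1}\beta$, and the induction is complete. □
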